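\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=27mm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathrm{E}}
\newcommand{\F}{\mathrm{F}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}

\begin{document}

\title{A rank-adaptive superharmonic prior\\ and the limits of matrix norm shrinkage}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We construct a scale-invariant superharmonic prior for an $n\times m$ normal mean matrix observed in isotropic noise of known variance, where $n\ge m$ and $nm\ge3$.
At every noise level, its generalized Bayes estimator and Bayesian predictive density are exactly minimax, and they attain the minimax rate over matrices of rank at most $r$ for all $r\ge1$ simultaneously.
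For unit variance, the Frobenius risk at rank $r$ is at most $3+Cnr$.
It is at most $(1+o(1))r(n+m-r)+3$ when the nonzero singular values are much larger than $\sqrt n$.
We also determine what priors based on a Schatten norm can achieve.
For fixed $p$, among all priors with finite marginals that are functions of the Schatten $p$-norm, the smallest worst-case risk over matrices of rank at most $r$ is of order $nr(m/r)^{p/(4-p)}$ if $0<p\le1$, and of order $nm$ if $1<p\le2$, even when $r$ is known.
\end{abstract}

\section{Introduction}
Let $X\sim{\rm N}_{n,m}(M,I_n,I_m)$ with $n\ge m$, so that the entries of $Z=X-M$ are independent and standard normal.
We write $\sigma_1\ge\dots\ge\sigma_m$ for the singular values of the unknown matrix $M$, and $s_1\ge\dots\ge s_m$ for those of $X$.
A possibly improper prior $\pi$ has a posterior mean $\hat M_\pi$, whose Frobenius risk is
\[
R(M,\pi)=\E_M\|\hat M_\pi-M\|_\F^2 .
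\]
All priors in this paper are assumed to give a finite marginal density at every noise variance.

There are two natural demands on $\pi$.
One is exact minimaxity, that is, $R(M,\pi)\le nm$ for every $M$.
This holds when $\pi$ is superharmonic \citep{stein}, and the same condition makes the Bayesian predictive density minimax \citep{komaki,glx}.
Superharmonicity does not refer to the noise variance, so one prior serves for all sample sizes.
The other demand is a small risk when the rank is low.
Over matrices of rank at most $r$ the minimax risk is of order $nr$, and singular value thresholding attains this order \citep{dg}.

Several superharmonic priors have been proposed for this model.
Besides Stein's prior $\pi_{\rm S}(M)=\|M\|_\F^{2-nm}$, there is the singular value shrinkage prior $\pi_{\rm SVS}(M)=\det(M^\top M)^{-(n-m-1)/2}$ of \cite{mk}, which requires $n\ge m+2$.
Its products with powers of $\|M\|_\F$ were studied by \cite{mks}.
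Recently, \cite{lmk} joined $\pi_{\rm S}$ and $\pi_{\rm SVS}$ by the family
\[
\pi_{p,\alpha}(M)=\|M\|_p^{-\alpha},\qquad \|M\|_p=\Big(\sum_{i=1}^m\sigma_i^p\Big)^{1/p},\qquad 0<p\le2,
\]
and found values of $\alpha$ for which it is superharmonic.
In their simulations the best index $p$ changes with the size of the singular values.
Neither $\pi_{\rm SVS}$ nor $\pi_{p,\alpha}$ meets the second demand for nearly square matrices.
The risk of $\pi_{\rm SVS}$ is $m(m+1)$ even at $M=O$, and the gain from $\pi_{p,\alpha}$ disappears at large matrices of rank one (Remark~\ref{rem:old}).

Bayesian procedures with nearly optimal rates at low rank are known \citep{alquier,dalalyan}.
The nuclear norm prior $\exp(-\beta\|M\|_1)$, whose distribution is studied by \cite{sw}, also gives good rates if the posterior is taken at a low temperature \citep{dgp}.
These results use tempered posteriors and do not give exact minimaxity.

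Here we construct one prior that meets both demands, square matrices included.
It is superharmonic and, like the priors above, orthogonally invariant and homogeneous, so it has no scale to be tuned.
Its risk is $O(nr)$ at every matrix of rank $r\ge1$.
When $\sigma_r^2/n\to\infty$, the bound improves to $(1+o(1))r(n+m-r)+3$, and $r(n+m-r)$ is the best possible value even when the rank is known.
We then show that such a prior cannot be a function of a Schatten norm with a fixed index $p\in(0,2]$, by finding the exact order of the best worst-case risk in that class.

Section~\ref{sec:new} introduces the prior and states its risk bounds.
Section~\ref{sec:norm} treats functions of Schatten norms, and Section~\ref{sec:disc} lists open questions.
The lemmas and proofs are in the Appendix.

\section{Rank-adaptive shrinkage prior}\label{sec:new}
Assume $nm\ge3$, fix $\eps\in(0,1)$, for example $\eps=1/2$, and put $\delta=\eps/(2m)$.
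On the $m\times m$ positive definite matrices $\Sigma$, with eigenvalues $\lambda_1\ge\dots\ge\lambda_m$, define the measure
\[
\mu(\dd\Sigma)=\prod_{i=1}^m\lambda_i^{\delta-(m-i+1)}\,\dd\Sigma .
\]
Let $\phi(\,\cdot\,;\Sigma)$ be the density of ${\rm N}_{n,m}(O,I_n,\Sigma)$.
We define the rank-adaptive shrinkage prior by
\begin{equation}\label{prior}
\pi_*(M)=\int_0^\infty f_t(M)\,\dd t,\qquad f_t(M)=\int\phi(M;tI_m+\Sigma)\,\mu(\dd\Sigma).
\end{equation}

Up to a constant, $\pi_*$ is the convolution $\pi_{\rm S}*f_0$.
It is therefore a mixture of Stein priors over their centers, a device that goes back to the multiple shrinkage of \cite{george}.
The measure $\mu$ is related to the reference prior of \cite{yb} and to the hyperpriors of \cite{bst} and \cite{bss}, which divide a power of $\det\Sigma$ by $\prod_{i<j}(\lambda_i-\lambda_j)$.
We replace each difference by its larger term, which makes Lemma~\ref{lem:trace} possible.
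Shrinkage weights that vary with the order of the eigenvalues appear in \cite{stein} and \cite{tsukuma}.

In the coordinates $\Sigma=\Gamma\,{\rm diag}(\lambda)\Gamma^\top$, with the eigenvalues now unordered, $\mu$ is proportional to
\begin{equation}\label{eigen}
\prod_{i=1}^m\lambda_i^{\delta-1}\prod_{i<j}\varphi(\lambda_i,\lambda_j)\,\dd\lambda\,\dd\Gamma,\qquad \varphi(x,y)=\frac{|x-y|}{\max(x,y)}\le1,
\end{equation}
where $\dd\Gamma$ is Haar measure on the orthogonal group.
Since $0<\delta<n/2$, it follows that, for $a,t>0$,
\begin{equation}\label{scale}
f_{a^2t}(aM)=a^{\eps-nm}f_t(M),\qquad f_t(M)\le f_t(O)=t^{(\eps-nm)/2}f_1(O)<\infty .
\end{equation}
Thus $\pi_*$ is homogeneous of degree $2+\eps-nm$.
Its marginal density at noise variance $\tau$ is $\int_\tau^\infty f_t\,\dd t$, which is bounded.

\begin{theorem}\label{thm:adapt}
Let $n\ge m$ and $nm\ge3$.
The prior $\pi_*$ is superharmonic, and $R(M,\pi_*)<nm$ for every $M$.
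There is a constant $C$, depending only on $\eps$, such that for every $M$,
\begin{align}
R(M,\pi_*)&\le 2+\eps+Cn\rank(M),\label{rankbound}\\
R(M,\pi_*)&\le 6+\sum_{i=1}^m\min(\sigma_i^2,Cn).\label{oracle}
\end{align}
\end{theorem}

Inequality \eqref{oracle} also covers matrices that are only close to low rank.
It gives $R(M,\pi_*)\le6+(Cn)^{1-p/2}\|M\|_p^p$ for all $p\in(0,2]$ at once, with no index to select.
For strong signals we obtain the exact leading term.

\begin{theorem}\label{thm:sharp}
Let $n\ge m$ and $nm\ge3$.
There is a constant $C$, depending only on $\eps$, such that if $M$ has rank $r\ge1$ and $\sigma_r^2\ge2n$, then
\[
R(M,\pi_*)\le r(n+m-r)+2+\eps+\frac{Cnr}{\sqrt{\log(\sigma_r^2/n)}} .
\]
\end{theorem}

\begin{remark}
The matrices of rank $r$ form a manifold of dimension $r(n+m-r)\ge nr$, which is invariant under scaling.
By the local asymptotic minimax theorem \citep[Theorem 8.11]{vdv}, every estimator has maximum risk at least $r(n+m-r)$ over $\{M:\rank(M)=r,\ \sigma_r^2\ge Ln\}$, however large $L$ is.
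Thus, for fixed dimensions and $L\to\infty$, the cost of not knowing the rank and of being exactly minimax is at most $2+\eps$.
\end{remark}

Next, let the entries of $X$ have variance $\tau$, and let $R_\tau(M,\pi)$ be the risk of the corresponding posterior mean.
A change of scale gives
\begin{equation}\label{rescale}
R_\tau(M,\pi)=\tau R\big(M/\sqrt\tau,\ \pi(\sqrt\tau\,\cdot\,)\big).
\end{equation}
Because $\pi_*$ is homogeneous, both theorems apply at every noise level with the same prior.

For prediction, let $X$ and $Y$ be independent with mean $M$ and with entry variances $\tau_1$ and $\tau_2$.
Let $K(M,\pi)$ be the Kullback--Leibler risk of the Bayesian predictive density of $Y$ given $X$, and put $\kappa=\frac12\log(1+\tau_1/\tau_2)$.
The minimax risk is $\kappa nm$, and the uniform prior attains it \citep{lb}.
The same result, applied to matrices with $m-r$ vanishing columns, shows that the minimax risk over rank at most $r$ is at least $\kappa nr$.
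We use the following identity, which is usually written as a difference from the uniform prior.

\begin{proposition}\citep{glx,bgx}\label{prop:kl}
If $\pi$ has finite marginal densities and $\tau_0=\tau_1\tau_2/(\tau_1+\tau_2)$, then
\[
K(M,\pi)=\frac12\int_{\tau_0}^{\tau_1}\frac{R_\tau(M,\pi)}{\tau^2}\,\dd\tau .
\]
\end{proposition}

By \eqref{rescale}, $K(M,\pi_*)/\kappa$ is an average of $R(M/\sqrt\tau,\pi_*)$ over $\tau\in[\tau_0,\tau_1]$.
The theorems therefore carry over to prediction.

\begin{corollary}
Let $n\ge m$, $nm\ge3$ and $\tau_1,\tau_2>0$.
The Bayesian predictive density based on $\pi_*$ is minimax, and $K(M,\pi_*)\le\kappa(2+\eps+Cnr)$ when $M$ has rank $r$.
If also $r\ge1$ and $\sigma_r^2\ge2n\tau_1$, then
\[
K(M,\pi_*)\le\kappa\bigg\{r(n+m-r)+2+\eps+\frac{Cnr}{\sqrt{\log\{\sigma_r^2/(n\tau_1)\}}}\bigg\}.
\]
Here $C$ depends only on $\eps$.
\end{corollary}

\section{Limits of matrix norm shrinkage priors}\label{sec:norm}
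Let $\mathcal S_p$ be the class of all priors of the form $h(\|M\|_p)$ with finite marginal densities, where $h\ge0$ is measurable.
The function $h$ need not be monotone and may depend on $n$, $m$ and $r$.
The class contains $\pi_{p,\alpha}$ for $0\le\alpha<nm$, the priors $\exp(-\beta\|M\|_p^p)$, and their proper mixtures over $\beta$.
Define
\[
\theta(p)=\begin{cases}p/(4-p),&0<p\le1,\\ 1,&1<p\le2.\end{cases}
\]

\begin{theorem}\label{thm:schatten}
For each $p\in(0,2]$ there are constants $c_p,C_p>0$ such that, for all $n\ge m\ge r\ge1$,
\[
c_p\,nr\Big(\frac mr\Big)^{\theta(p)}\le\inf_{\pi\in\mathcal S_p}\ \sup_{\rank(M)\le r}R(M,\pi)\le C_p\,nr\Big(\frac mr\Big)^{\theta(p)} .
\]
The same bounds hold for $K(M,\pi)$ with $\tau_1=\tau_2=1$.
For $p\le1$ the upper bound is attained by $\exp(-\beta\|M\|_p^p)$ with $\beta=\{n(m/r)^{\theta(p)}\}^{1-p/2}$.
For $p>1$ it is attained by the uniform prior.
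\end{theorem}

\cite{lmk} noticed that their nuclear norm estimator and nuclear norm prior have different risks, and left the difference for later study.
Theorem~\ref{thm:schatten} shows how far the two uses of this norm are apart when both are tuned optimally.
Singular value thresholding, which is the posterior mode under $\exp(-\beta\|M\|_1)$, attains the order $nr$.
The best posterior mean from $\mathcal S_1$ attains only $nm^{1/3}r^{2/3}$.

For sparse vectors, related failures of the Laplace prior were found by \cite{csv} for posterior contraction and by \cite{rockova} for prediction.
The effect of $p$ on contraction rates of series priors with $p$-exponential tails is studied by \cite{ace}.

\begin{remark}\label{rem:old}
By Lemma~\ref{lem:stein}, a homogeneous prior of degree $-\alpha$ has risk $nm-\alpha$ at the origin.
For $\pi_{\rm SVS}$ this is $m(m+1)$.
For $0\le\alpha<nm$ and $M\ne O$, the ratio $\pi_{p,\alpha}(aM+\cdot\,)/\pi_{p,\alpha}(aM)$ tends to one as $a\to\infty$ and is bounded on the ball of radius $a\|M\|_\F/2$.
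The Gaussian likelihood makes the complement of this ball negligible.
Hence the shrinkage at $X=aM+Z$ tends to zero for each $Z$, and $\liminf_{a\to\infty}R(aM,\pi_{p,\alpha})\ge nm$ by Fatou's lemma.
\end{remark}

\section{Discussion}\label{sec:disc}
Superharmonicity and scale invariance are compatible with the optimal rate at every rank.
Dependence on a single Schatten norm with fixed $p\in(0,2]$ is not: it costs the factor $(m/r)^{\theta(p)}$.

Our proofs give large constants $C$.
The leading term $r(n+m-r)$ is established only for $\sigma_r^2/n\to\infty$, and we do not know whether it remains valid for singular values of order $\sqrt n$.
We have not studied admissibility or an unknown noise variance.
The posterior mean under $\pi_*$ requires an integration over $(t,\Sigma)$, and its numerical performance remains to be examined.

\appendix
\section{Technical Lemmas}
Put $d=nm$, $\langle A,B\rangle=\tr A^\top B$ and $|A|=(A^\top A)^{1/2}$.
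We write $\|A\|_\infty$ for the operator norm and $\|x\|$ for the Euclidean norm of a vector.
A draw from the posterior is denoted by $\Theta$, and $W=\Theta-M$.
Unless conditioning is indicated, $\E$ averages over both $X$ and the posterior.
Constants $C$ may change from line to line.
They depend only on $\eps$ in statements about $\pi_*$, and only on $p$ in statements about $\mathcal S_p$.

The unit sphere of any subspace of $\mathbb R^m$ has a $1/4$-net with at most $9^m$ points.
Hence a uniform point on that sphere lies within $1/4$ of a given point of the sphere with probability at least $9^{-m}$.
Also, the maximum of a nonnegative quadratic form on the sphere is at most twice its maximum on the net.
We also use that $U\ge0$ and $\E e^U\le e^a$ with $a\ge1$ imply $\E U^j\le C_ja^j$ for each $j>0$.

\begin{lemma}\label{lem:stein}
Let $R=R(M,\pi)$ and $g=X-\hat M_\pi$.
\begin{itemize}
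\item[(i)] If $W_V$ is the projection of $W$ on a linear space $V$ of matrices, then $\E\|W_V\|_\F^2\le R+\sqrt{R\dim V}$.
\item[(ii)] If $\pi$ is homogeneous of degree $-\alpha$, then $R=d-\alpha+\E\langle M,g\rangle$.
\end{itemize}
\end{lemma}
\begin{proof}
Let $F_\tau$ be the marginal density at variance $\tau$, and let $F=F_1$.
Then $g=-\nabla\log F$, and the Jacobian of $\hat M_\pi$ is the posterior covariance.
We have $\E[\exp(\|\Theta-X\|_\F^2/4)\mid X]=2^{d/2}F_2(X)/F_1(X)$, whose logarithm is $O(1+\|X\|_\F^2)$.
So posterior moments grow at most polynomially in $X$, and Stein's identity applies.
It shows that the expected trace on $V$ of the posterior covariance is $\E\langle Z_V,\hat M_\pi-M\rangle\le\sqrt{R\dim V}$.
This proves (i).

Since ${\rm div}\,g=\|g\|_\F^2-\Delta F/F$, Stein's identity also gives
\begin{equation}\label{sure}
R=d+\E\big[2\Delta F/F-\|g\|_\F^2\big]=d+\E\big[\Delta F/F-\langle Z,g\rangle\big].
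\end{equation}
In (ii), $F_{a^2}(aX)=a^{-\alpha}F(X)$.
Differentiating at $a=1$ and using the heat equation, we get $\Delta F/F=\langle X,g\rangle-\alpha$.
Substitute this into the last expression of \eqref{sure}.
\end{proof}

Under $\pi_*$ we have $F=\int_1^\infty f_t\,\dd t$.
Given $X$, let $(t,\Sigma)$ have the distribution proportional to $\phi(X;tI+\Sigma)1\{t\ge1\}\,\dd t\,\mu(\dd\Sigma)$, and put
\[
S=X^\top X,\qquad \Lambda=(tI+\Sigma)^{-1},\qquad Q=\|X\Lambda X^\top\|_\infty .
\]
Then $g=X\,\E[\Lambda\mid X]$.
The next lemma is the main step.
If $Q$ were large, enlarging $\Sigma$ in one direction would gain more likelihood than it loses prior mass.

\begin{lemma}\label{lem:Q}
For every $X$ and $t$, $\E[Q^2\mid X,t]\le Cn^2$.
\end{lemma}
\begin{proof}
Since $\mu$ is homogeneous, we may rescale and take $t=1$.
All expectations in this proof are conditional on $X$ and $t$.
Write $\ell(\Sigma)=\phi(X;I+\Sigma)$.
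Let $\mathcal E$ be the span of the eigenvectors of $\Sigma$ with eigenvalue at most $1/9$, let $P_{\mathcal E}$ be the projection on it, and put
\[
q_1=\|X\Lambda\Sigma^{1/2}\|_\infty^2,\qquad q_2=\|XP_{\mathcal E}\|_\infty^2 .
\]
From $\Lambda\preceq10\Lambda\Sigma\Lambda+P_{\mathcal E}$ we have $Q\le10q_1+q_2$.
It suffices to show that $\E e^{q_1/8}\le C^n$ and $\E e^{q_2/20}\le C^n$.

First, consider $q_1$.
Write $\mu=\rho\,\nu$, where, for ordered eigenvalues,
\begin{equation}\label{rho}
\rho(\Sigma)=\prod_{i=1}^m\lambda_i^{\delta-(m+1-2i)/2},\qquad \nu(\dd\Sigma)=(\det\Sigma)^{-(m+1)/2}\,\dd\Sigma .
\end{equation}
Up to a constant, $\nu$ is the image under $G\mapsto GG^\top$ of Haar measure on the general linear group, which is both left and right invariant.
Let $h$ be uniform on the unit sphere, and set $\Sigma'=\Sigma+yy^\top$ with $y=\Sigma^{1/2}h$.
This transition is induced by the right multiplication $G\mapsto G(I+hh^\top)^{1/2}$, so it preserves $\nu$.
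Therefore
\[
\E\frac{\rho(\Sigma')\ell(\Sigma')}{\rho(\Sigma)\ell(\Sigma)}=1 .
\]
No eigenvalue decreases and the determinant doubles, so $\rho(\Sigma')/\rho(\Sigma)\ge2^{-m/2}$.
Since $y^\top\Lambda y\le1$, the Sherman--Morrison formula gives
\[
\frac{\ell(\Sigma')}{\ell(\Sigma)}=(1+y^\top\Lambda y)^{-n/2}\exp\Big\{\frac{\|X\Lambda y\|^2}{2(1+y^\top\Lambda y)}\Big\}\ge2^{-n/2}\exp\big(\|X\Lambda y\|^2/4\big).
\]
With probability at least $9^{-m}$, $h$ is within $1/4$ of a leading right singular vector of $X\Lambda\Sigma^{1/2}$, and then $\|X\Lambda y\|^2\ge q_1/2$.
Hence $\E e^{q_1/8}\le18^n$.

Next, consider $q_2$.
Use the coordinates \eqref{eigen}, fix a label $i$, and let $\gamma_i$ be the $i$th column of $\Gamma$.
On the event $A_i=\{\lambda_i\le1/9\}$ define $\Sigma'$ in two steps.
\begin{itemize}
\item[(a)] Replace $\Gamma$ by $H\Gamma$, where $H=I-2hh^\top$ and $h$ is uniform on the unit sphere of $\mathcal E$.
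\item[(b)] Replace $\lambda_i$ by a draw from the density $N^{-1}x^{\delta-1}\prod_{j\ne i}\varphi(x,\lambda_j)$ on $[1,2]$, where $N$ is the normalizing constant.
\end{itemize}
Step (a) multiplies $\Gamma$ on the right by a reflection whose law depends only on $\lambda$, so it preserves \eqref{eigen}.
For $x\in[1,2]$ we have $\varphi(x,y)\ge\min(|x-y|,1)/3$, and thus $\int_1^2\log\varphi(x,y)\,\dd x\ge-\log(6e)$ for every $y>0$.
Jensen's inequality gives $N\ge17^{-m}$.
On the other hand, the integral of $x^{\delta-1}\prod_{j\ne i}\varphi(x,\lambda_j)$ over $(0,1/9]$ is at most $1/\delta$.
The two steps therefore carry the restriction of \eqref{eigen} to $A_i$ to a measure bounded by $17^m/\delta$ times \eqref{eigen}.
Consequently,
\begin{equation}\label{move}
\E\big[1_{A_i}\,\ell(\Sigma')/\ell(\Sigma)\big]\le17^m/\delta .
\end{equation}

On $\mathcal E$ we have $\Lambda=I-D$ with $O\preceq D\preceq I/10$.
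Step (a) changes $\Lambda$ by $D-HDH$, which is supported on $\mathcal E$ and has rank at most two and norm at most $1/10$.
So it increases $\tr S\Lambda$ by at most $q_2/5$.
Step (b) decreases $\tr S\Lambda$ by at least $(9/10-1/2)\|XH\gamma_i\|^2$, and it multiplies $\det(I+\Sigma)$ by at most $3$.

Choose a unit vector $e\in\mathcal E$ with $\|Xe\|^2=q_2$, changing its sign if necessary so that $e\ne\gamma_i$.
The reflection along $h_0=(\gamma_i-e)/\|\gamma_i-e\|$ maps $\gamma_i$ to $e$.
With probability at least $9^{-m}$ we have $\|h-h_0\|\le1/4$.
In that case $\|H\gamma_i-e\|\le1/2$, so
\[
\|XH\gamma_i\|^2\ge q_2(e^\top H\gamma_i)^2\ge3q_2/4 .
\]
Then $\tr S\Lambda$ decreases in total by at least $q_2/10$, and $\ell(\Sigma')/\ell(\Sigma)\ge3^{-n/2}e^{q_2/20}$.
By \eqref{move}, $\E[1_{A_i}e^{q_2/20}]\le3^{n/2}153^m/\delta$.
Outside $\bigcup_iA_i$ we have $q_2=0$.
Summing over $i$ and using $\delta=\eps/(2m)$, we obtain $\E e^{q_2/20}\le C^n$.
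\end{proof}

\begin{lemma}\label{lem:trace}
For every $X$ and $t$, and every orthogonal projection $P$ of rank $k$ on $\mathbb R^m$,
\[
\E[\tr PS\Lambda\mid X,t]\le k(n+m-k)+t\,\E\big[\|X\Lambda P\|_\F^2\mid X,t\big].
\]
\end{lemma}
\begin{proof}
The map $\Sigma\mapsto\Sigma_u=e^{uP}\Sigma e^{uP}$ preserves the measure $\nu$ in \eqref{rho}.
Hence $\int\rho(\Sigma_u)\phi(X;tI+\Sigma_u)\,\nu(\dd\Sigma)$ does not depend on $u$.
At $u=0$, for distinct ordered eigenvalues, the derivative of $\log\lambda_i$ is $2a_i$ with $a_i=\gamma_i^\top P\gamma_i$.
Here $0\le a_i\le1$ and $\sum_ia_i=k$.
Thus, at $u=0$,
\begin{align*}
\partial_u\log\rho(\Sigma_u)&=\sum_{i=1}^m\{2\delta-(m+1-2i)\}a_i\ge-\sum_{i=1}^k(m+1-2i)=-k(m-k),\\
\partial_u\log\phi(X;tI+\Sigma_u)&=\tr P\Sigma\Lambda S\Lambda-n\tr P\Sigma\Lambda\ge\tr P\Sigma\Lambda S\Lambda-nk .
\end{align*}
Both logarithms are Lipschitz in $u$ uniformly in $\Sigma$, so we may differentiate under the integral.
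This gives $\E[\tr P\Sigma\Lambda S\Lambda\mid X,t]\le k(n+m-k)$.
The claim follows from $\Sigma\Lambda=I-t\Lambda$.
\end{proof}

The remaining lemmas concern $\mathcal S_p$.
Integration by parts under the posterior was used for Laplace priors by \cite{dgp}.
Here we move along the level sets of $\|\cdot\|_p$, so that the prior drops out.

\begin{lemma}\label{lem:flow}
Let $0<p\le2$ and $\pi\in\mathcal S_p$.
Let $P$ be an orthogonal projection of rank $r<m$ with $MP=M$, and put $P^\perp=I-P$.
For $0<b^2\le d/24$ define
\[
w=\frac{\tr P|\Theta|^p}{\tr|\Theta|^p}\in[0,1],\qquad \chi=\min\big\{1,\ (2-\|\Theta P^\perp\|_\F^2/b^2)_+\big\}.
\]
Then
\[
\frac d2\,\E[\chi w]\le nr+5+\E\big[\chi(1-w)\,\|(X-\Theta)P\|_\F\,\|\Theta P\|_\F\big].
\]
\end{lemma}
\begin{proof}
Let $\Theta_u=c_u\Theta e^{uP}$, where $c_u=\|\Theta\|_p/\|\Theta e^{uP}\|_p\in[e^{-|u|},e^{|u|}]$.
The map $\Theta\mapsto\Theta_u$ is a dilation of each ray followed by a linear map.
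It is therefore a bijection with Jacobian $c_u^de^{unr}$, and it leaves $\pi(\Theta)$ unchanged.
For $\Theta$ of full rank, $\partial_uc_u=-w$ at $u=0$, and so
\[
\partial_u\Theta_u=(1-w)\Theta P-w\Theta P^\perp .
\]
The derivative of $\chi$ along this path lies in $[0,4]$.
Make this change of variables in $\int\chi\exp(-\|X-\Theta\|_\F^2/2)\pi(\Theta)\,\dd\Theta$ and differentiate at $u=0$.
Dominated convergence applies because all marginals are finite.
After averaging over $X$, we obtain
\[
\E\big[\chi w\{d+\langle X-\Theta,\Theta P^\perp\rangle\}\big]\le nr+4+\E\big[\chi(1-w)\langle X-\Theta,\Theta P\rangle\big].
\]
Since $XP^\perp=ZP^\perp$, where $\chi>0$ the expression in braces is at least
\[
d-\sqrt2\,b\|Z\|_\F-2b^2\ \ge\ d-\|Z\|_\F^2/8-6b^2\ \ge\ d/2-(\|Z\|_\F^2-2d)_+/8 .
\]
Finally, $\E(\|Z\|_\F^2-2d)_+\le{\rm Var}(\|Z\|_\F^2)/(4d)=1/2$.
\end{proof}

Below we use three inequalities from \citet[Chapters IV and VII]{bhatia}.
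For $0<p\le1$, $\|A+B\|_p^p\le\|A\|_p^p+\|B\|_p^p$.
For any $A$ and $B$, $\big\||A|-|B|\big\|_\F\le\sqrt2\|A-B\|_\F$.
For symmetric $A$ and $B$ and an $L$-Lipschitz function $\psi$, $\|\psi(A)-\psi(B)\|_\F\le L\|A-B\|_\F$.

\begin{lemma}\label{lem:exp}
Let $0<p\le1$, $T^2\ge n$ and $\pi(M)=\exp(-\beta\|M\|_p^p)$ with $0<\beta\le T^{2-p}$.
For every $X$ and $r<m$,
\[
\E\big[\|\Theta-X\|_\infty^2\mid X\big]\le CT^2,\qquad
\E\big[\sigma_{r+1}(\Theta)^2\mid X\big]\le C\Big(\frac{n+s_{r+1}^2}{\beta}\Big)^{2/p}.
\]
\end{lemma}
\begin{proof}
For a unit vector $v\in\mathbb R^m$, put $x=Xv$ and $y=\Theta v$.
Given $X$ and $\Theta(I-vv^\top)$, the density of $y$ is proportional to $\exp\{-\|y-x\|^2/2-U(y)\}$, where
\[
|U(y)-U(x)|\le\beta\|y-x\|^p\le3T^2+\|y-x\|^2/8 .
\]
Comparing Gaussian integrals gives $\E[\exp(\|y-x\|^2/8)\mid X]\le(5/2)^{n/2}e^{6T^2}$.
Summing over $v$ in a net proves the first bound.

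For the second bound, let $v$ lie in the span of the last $m-r$ right singular vectors of $X$, so that $\|x\|\le s_{r+1}$.
The map $\Theta\mapsto\Theta'=\Theta(I-vv^\top/2)$ has Jacobian $2^{-n}$.
By the concavity of $A\mapsto\tr A^{p/2}$,
\[
\|\Theta'\|_p^p=\tr\big\{|\Theta|(I-\tfrac34vv^\top)|\Theta|\big\}^{p/2}\le\|\Theta\|_p^p-\tfrac{3p}8\,v^\top|\Theta|^pv .
\]
The log-likelihood changes by $\frac38\|y\|^2-\frac12x^\top y\ge-\|x\|^2/6$.
The change of variables therefore gives
\[
\E\big[\exp\big(\tfrac{3p}{8}\beta\,v^\top|\Theta|^pv\big)\mid X\big]\le2^n\exp(s_{r+1}^2/6).
\]
By the Courant--Fischer theorem, $\sigma_{r+1}(\Theta)^p$ is at most the maximum of $v^\top|\Theta|^pv$ over these $v$.
Summing over a net completes the proof.
\end{proof}

\section{Proofs of the Theorems}
Let $M=\sum_i\sigma_iu_iv_i^\top$ be a singular value decomposition.
The rank-$r$ truncation of a matrix $A$ is denoted by $A_{(r)}$.

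\subsection{Proof of Theorem~\ref{thm:adapt}}
\begin{proof}
Since $d\ge3$, the function $\int_0^\infty\phi(\,\cdot\,;tI)\,\dd t$ is a constant multiple of the Newtonian kernel $\pi_{\rm S}$.
By \eqref{prior}, $\pi_*$ is thus the Newtonian potential of a positive measure.
It is not identically infinite, because its marginal is finite, and so it is superharmonic \citep{helms}.
The heat equation and \eqref{scale} give $\Delta F=2\int_1^\infty\partial_tf_t\,\dd t=-2f_1<0$.
Hence $R=R(M,\pi_*)<d$ by \eqref{sure}.

Let $\hat\Lambda=\E[\Lambda\mid X]$, so that $g=X\hat\Lambda$ and $O\preceq\hat\Lambda\preceq I$.
The conditional law of $\Lambda$ is invariant under conjugation by sign changes in an eigenbasis of $S$.
Therefore $\hat\Lambda$ commutes with $S$, and Lemma~\ref{lem:Q} gives
\[
\|g\|_\infty^2\le\|X\hat\Lambda X^\top\|_\infty=\|S\hat\Lambda\|_\infty\le Cn .
\]
From $\sigma_iu_i=(X-Z)v_i$ we obtain, for every $i$,
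\[
\E[\sigma_iu_i^\top gv_i]=\E[v_i^\top S\hat\Lambda v_i]-\E[(Zv_i)^\top gv_i]\le Cn .
\]
Also, $\|\E g\|_\F=\|M-\E\hat M_{\pi_*}\|_\F\le\sqrt R$.
Lemma~\ref{lem:stein}(ii) with $\alpha=d-2-\eps$ now gives, for $0\le r\le m$,
\[
R=2+\eps+\E\langle M,g\rangle\le2+\eps+Cnr+\sqrt R\,\|M-M_{(r)}\|_\F .
\]
Taking $r=\rank(M)$ proves \eqref{rankbound}.
In general, bounding the last term by $(R+\|M-M_{(r)}\|_\F^2)/2$ gives $R\le6+2Cnr+\sum_{i>r}\sigma_i^2$.
Taking $r$ to be the number of indices with $\sigma_i^2>2Cn$ proves \eqref{oracle}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:sharp}}
\begin{proof}
Put $L=\sigma_r^2/n\ge2$ and $d_r=r(n+m-r)$, and define $\omega$ by $d=d_r+2+\eps+2\omega$.
If $\omega\le nr/\sqrt{\log L}$, the claim follows from $R(M,\pi_*)<d$.
Assume therefore that $\omega>nr/\sqrt{\log L}$.
Since $d\le5nr+2\omega$, this implies
\begin{equation}\label{omega}
d/\omega\le2+5\sqrt{\log L}.
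\end{equation}

First, we bound the risk in terms of the distribution of $t$.
Let $P=\sum_{i\le r}v_iv_i^\top$, so that $M=(X-Z)P$.
By Lemmas~\ref{lem:stein}(ii) and \ref{lem:trace} and the Cauchy--Schwarz inequality,
\begin{align*}
R(M,\pi_*)&=2+\eps+\E\tr PS\Lambda-\E\langle ZP,X\Lambda P\rangle\\
&\le2+\eps+d_r+\E\big[t\|X\Lambda P\|_\F^2\big]+\big(nr\,\E\|X\Lambda P\|_\F^2\big)^{1/2}.
\end{align*}
We have $t\|X\Lambda\|_\infty^2\le Q$, and $v_i=(X-Z)^\top u_i/\sigma_i$ for $i\le r$.
Thus
\[
\|X\Lambda v_i\|\le\min\bigg\{\sqrt{Q/t},\ \frac{Q+\sqrt{Q/t}\,\|Z^\top u_i\|}{\sigma_i}\bigg\}.
\]
Apply Lemma~\ref{lem:Q} conditionally on $(X,t)$, and use $t\ge1$ and $\E\|Z^\top u_i\|^2=m$.
This gives $\E\|X\Lambda P\|_\F^2\le Cnr/L$ and $\E[t\|X\Lambda P\|_\F^2]\le Cnr\,\E\min(1,t/L)$.
Hence
\begin{equation}\label{reduce}
R(M,\pi_*)\le d_r+2+\eps+Cnr\big\{L^{-1/2}+\Pr(t>\sqrt L)\big\}.
\end{equation}

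Next, we bound the tail of $t$, whose density given $X$ is proportional to $f_t(X)$ on $[1,\infty)$.
Differentiating the first identity in \eqref{scale} gives
\[
2t\,\partial_t\log f_t(X)=\eps-d+\E[\tr S\Lambda\mid X,t].
\]
Let $k$ be the number of indices $i\le r$ with $s_i^2>nt$.
Apply Lemma~\ref{lem:trace} to the projection on the first $k$ right singular vectors of $X$.
The $i$th of these vectors, say $v$, satisfies $\|X\Lambda v\|\le Q/s_i$.
Using Lemma~\ref{lem:Q} in these directions and $\Lambda\preceq I/t$ in the others, we get
\[
\E[\tr S\Lambda\mid X,t]\le k(n+m-k)+Cn^2t\sum_{i\le k}s_i^{-2}+\frac1t\sum_{i>k}s_i^2 .
\]
Here $k(n+m-k)\le d_r$, and $\sum_{i>r}s_i^2\le\|Z\|_\F^2$ because $M$ has rank $r$.
Therefore
\[
2t\,\partial_t\log f_t(X)\le-2(\omega+1)+Cn\sum_{i\le r}\min\Big(\frac{nt}{s_i^2},\frac{s_i^2}{nt}\Big)+\frac{\|Z\|_\F^2}t .
\]
Each minimum has integral $2$ over $(0,\infty)$ with respect to $\dd t/t$.
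So, for $a,t\ge1$,
\[
f_{at}(X)\le e^Ja^{-\omega-1}f_t(X),\qquad J=Cnr+\|Z\|_\F^2/2 .
\]
Integrating over $t\ge1$ gives $\Pr(t>a\mid X)\le e^Ja^{-\omega}$.
It follows that $\E\log t\le(\E J+1)/\omega\le Cd/\omega$.
By Markov's inequality and \eqref{omega}, $\Pr(t>\sqrt L)\le C/\sqrt{\log L}$.
Substituting this into \eqref{reduce} completes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:schatten}}
\begin{proof}
Put $k=m/r$ and $c=10^{-6}$.
Restricting $M$ to matrices with $m-r$ vanishing columns shows that every procedure has maximum Frobenius risk at least $nr$ and maximum Kullback--Leibler risk at least $\kappa nr$.
For the lower bounds we may therefore assume that $k$ exceeds any given constant depending on $p$.
For $p\le1$ define
\[
\eta=k^{-(2-p)/(4-p)},\qquad T^2=nk^{p/(4-p)} .
\]
Direct calculation gives
\begin{equation}\label{balance}
rT^2=d\eta^2,\qquad rT^p=\eta^2m(n\eta)^{p/2},\qquad T^{2-p}(n\eta)^{p/2}=n .
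\end{equation}

\emph{Lower bound for $p\le1$.}
Let $M$ be diagonal, with its first $r$ diagonal entries equal to $\sigma\in[T,\sqrt2T]$ and the others zero.
We claim that $R(M,\pi)>cr\sigma^2$ for every $\pi\in\mathcal S_p$.
By \eqref{rescale} and Proposition~\ref{prop:kl}, this gives the lower bound for both risks at $\sigma=T$.

Suppose that $R(M,\pi)\le cr\sigma^2$.
Put $b^2=(dr\sigma^2)^{1/2}$, and take $k$ so large that $n\le c\sigma^2$ and $b^2\le d/24$.
Let $P$ project on the first $r$ coordinates.
Let $V$ be the space of matrices whose lower right $(n-r)\times(m-r)$ block vanishes, so that $\dim V\le2nr$.
Lemma~\ref{lem:stein}(i) gives
\[
\E\|W\|_\F^2\le2\sqrt c\,b^2,\qquad \E\|WP\|_\F^2\le\E\|W_V\|_\F^2\le3cr\sigma^2 .
\]
Hence $\E\|(X-\Theta)P\|_\F^2\le8cr\sigma^2$ and $\E\|\Theta P\|_\F^2\le8r\sigma^2$.
By Lemma~\ref{lem:flow},
\begin{equation}\label{wupper}
d\,\E[\chi w]\le2(nr+5)+16\sqrt c\,r\sigma^2\le28\sqrt c\,r\sigma^2 .
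\end{equation}

By Markov's inequality, the event $\{\|W\|_\F\le b,\ \|W_V\|_\F^2\le r\sigma^2/8\}$ has probability at least $1/2$.
On this event $\chi=1$, and we bound $w$ from below.
The function $\psi(x)=\sigma^{p-1}\min(x,\sigma)$ is $\sigma^{p-1}$-Lipschitz, and $\psi(x)\le x^p$ for $x\ge0$.
The matrix $\Theta-W_V$ is block diagonal with upper block $\sigma I_r$, so $\tr P\psi(|\Theta-W_V|)=r\sigma^p$.
Thus
\[
\tr P|\Theta|^p\ge\tr P\psi(|\Theta|)\ge r\sigma^p-\sqrt{2r}\,\sigma^{p-1}\|W_V\|_\F\ge r\sigma^p/2 .
\]
Moreover, $b^2/m=n\eta\sigma/T$, so \eqref{balance} gives
\[
\tr|\Theta|^p\le r\sigma^p+\|W\|_p^p\le r\sigma^p+m(b^2/m)^{p/2}\le r\sigma^p(1+\eta^{-2}).
\]
Hence $w\ge\eta^2/4$ on the event, and $d\,\E[\chi w]\ge d\eta^2/8\ge r\sigma^2/16$.
This contradicts \eqref{wupper}.

\emph{Lower bound for $1<p\le2$.}
Let $m\ge20$ and $M=\sigma u_1v_1^\top$.
We claim that $\liminf_{\sigma\to\infty}R(M,\pi)\ge cd$ for every $\pi\in\mathcal S_p$.
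By \eqref{rescale}, Proposition~\ref{prop:kl} and Fatou's lemma, this gives the lower bound for both risks.

Suppose that $R(M,\pi)\le cd$ along a sequence $\sigma\to\infty$.
Then $\E\|W\|_\F^2\le2\sqrt c\,d$ by Lemma~\ref{lem:stein}(i).
Apply Lemma~\ref{lem:flow} with $P=v_1v_1^\top$ and $b^2=d/24$.
Jensen's inequality gives $v^\top|\Theta|^pv\le\|\Theta v\|^p$ for unit vectors $v$.
Thus, where $\chi>0$ and $\|W\|_\F\le\sigma/2$,
\[
1-w=\frac{\tr P^\perp|\Theta|^p}{\tr|\Theta|^p}\le\frac{m(\sqrt2\,b)^p}{(\sigma/2)^p}.
\]
Since $\Pr(\|W\|_\F>b)\le48\sqrt c$, the left side in Lemma~\ref{lem:flow} has lower limit at least $0.47d$.
On the right side, the event $\{\|W\|_\F\le\sigma/2\}$ contributes $O(\sigma^{1-p})\to0$ to the expectation.
On its complement $\|\Theta P\|_\F\le3\|W\|_\F$, so the contribution is at most
\[
3\,\E\big[\|W\|_\F(\|Z\|_\F+\|W\|_\F)\big]\le0.15d .
\]
We obtain $0.32\,nm\le n+5$, which is false for $m\ge20$.

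\emph{Upper bound.}
For $p>1$ the uniform prior suffices.
Let $p\le1$ and $\pi(M)=\exp(-\beta\|M\|_p^p)$ with $T^{2-p}/2\le\beta\le T^{2-p}$.
We show that $R(M,\pi)\le CrT^2$ whenever $\rank(M)\le r$.
By \eqref{rescale} and Proposition~\ref{prop:kl}, this range of $\beta$ covers both risks.

Lemma~\ref{lem:exp} gives $\|\hat M_\pi-X\|_\infty\le CT$.
Hence $R(M,\pi)\le CmT^2$, which is enough when $r>m/4$.
Assume $r\le m/4$, so that $n-r-1\ge n/2$.
Condition on $X$, and choose coordinates in which $X$ is diagonal with entries $s_i$.
Then $\hat M_\pi$ is also diagonal, by invariance under sign changes.
Let $B$ and $X_2$ be the lower right $(n-r)\times(m-r)$ blocks of $\Theta$ and $X$.
Put $z=\|Z\|_\infty$ and $\zeta=1+z^2/n$.
By Weyl's inequality, $\|X_2\|_\infty=s_{r+1}\le z$.
The matrix $X_{(r)}-M$ has rank at most $2r$ and operator norm at most $2z$.
Therefore
\begin{equation}\label{split}
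\|\hat M_\pi-M\|_\F\le C\sqrt r\,T+2\sqrt{2r}\,z+\|\E[B\mid X]\|_\F .
\end{equation}

Write $B=B_{(r)}+B'$.
We have $\|B_{(r)}\|_\F\le\sqrt r(\|\Theta-X\|_\infty+z)$ and $\|B'\|_\infty\le\sigma_{r+1}(\Theta)$.
By Lemma~\ref{lem:exp} and \eqref{balance},
\begin{equation}\label{blocks}
\E\big[\|B_{(r)}\|_\F^2\mid X\big]\le C\zeta rT^2,\qquad \E\big[\|B'\|_\infty^2\mid X\big]\le C\zeta^{2/p}n\eta .
\end{equation}
It remains to use the cancellation in the mean of $B'$.
The posterior density of $B$ is $\exp\langle X_2,B\rangle$ times a function invariant under left rotations, and $B'$ rotates together with $B$.
Substitute $B\mapsto e^{u\Omega}B$ for an antisymmetric $\Omega$ and differentiate at $u=0$.
This gives
\[
\E\big[\Omega B'+\langle X_2,\Omega B\rangle B'\mid X\big]=O .
\]
Multiply by $\Omega$ on the left and sum over $\Omega=e_ie_j^\top-e_je_i^\top$, $i<j$, where $e_1,\dots,e_{n-r}$ is the standard basis.
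Since $\sum\Omega^2=-(n-r-1)I$, we obtain
\[
(n-r-1)\,\E[B'\mid X]=\E\big[(X_2B^\top-BX_2^\top)B'\mid X\big].
\]
Using $\|B\|_\F\le\|B_{(r)}\|_\F+\sqrt m\|B'\|_\infty$ and \eqref{blocks}, we get
\[
\|\E[B'\mid X]\|_\F\le\frac{4z}n\,\E\big[\|B\|_\F\|B'\|_\infty\mid X\big]\le C\zeta^{C}\big(\sqrt{\eta r}\,T+\sqrt d\,\eta\big)\le C\zeta^C\sqrt r\,T .
\]
The last step uses $\eta\le1$ and \eqref{balance}.
Thus \eqref{split} is at most $C\zeta^C\sqrt r\,T$.
Each moment of $\zeta$ is bounded uniformly in $n$ and $m$, because $\Pr(z>2\sqrt n+x)\le e^{-x^2/2}$ for $x\ge0$.
Hence $R(M,\pi)\le CrT^2=Cnr(m/r)^{p/(4-p)}$.
\end{proof}

\begin{thebibliography}{99}\small
\bibitem[Agapiou et~al.(2026)]{ace} Agapiou, S., Castillo, I. and Egels, P. (2026). Leveraging tails for adaptation. arXiv:2606.20480.
\bibitem[Alquier(2013)]{alquier} Alquier, P. (2013). Bayesian methods for low-rank matrix estimation: short survey and theoretical study. arXiv:1306.3862.
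\bibitem[Berger et~al.(2005)]{bst} Berger, J. O., Strawderman, W. and Tang, D. (2005). Posterior propriety and admissibility of hyperpriors in normal hierarchical models. \emph{Ann. Statist.} 33, 606--646.
\bibitem[Berger et~al.(2020)]{bss} Berger, J. O., Sun, D. and Song, C. (2020). An objective prior for hyperparameters in normal hierarchical models. \emph{J. Multivariate Anal.} 178, 104606.
\bibitem[Bhatia(1997)]{bhatia} Bhatia, R. (1997). \emph{Matrix Analysis}. Springer.
\bibitem[Brown et~al.(2008)]{bgx} Brown, L. D., George, E. I. and Xu, X. (2008). Admissible predictive density estimation. \emph{Ann. Statist.} 36, 1156--1170.
\bibitem[Castillo et~al.(2015)]{csv} Castillo, I., Schmidt-Hieber, J. and van der Vaart, A. (2015). Bayesian linear regression with sparse priors. \emph{Ann. Statist.} 43, 1986--2018.
\bibitem[Dalalyan(2018)]{dalalyan} Dalalyan, A. S. (2018). Exponential weights in multivariate regression and a low-rankness favoring prior. arXiv:1806.09405.
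\bibitem[Dalalyan et~al.(2018)]{dgp} Dalalyan, A. S., Grappin, E. and Paris, Q. (2018). On the exponentially weighted aggregate with the Laplace prior. \emph{Ann. Statist.} 46, 2452--2478.
\bibitem[Donoho and Gavish(2014)]{dg} Donoho, D. and Gavish, M. (2014). Minimax risk of matrix denoising by singular value thresholding. \emph{Ann. Statist.} 42, 2413--2440.
\bibitem[George(1986)]{george} George, E. I. (1986). Minimax multiple shrinkage estimation. \emph{Ann. Statist.} 14, 188--205.
\bibitem[George et~al.(2006)]{glx} George, E. I., Liang, F. and Xu, X. (2006). Improved minimax predictive densities under Kullback--Leibler loss. \emph{Ann. Statist.} 34, 78--91.
\bibitem[Helms(2009)]{helms} Helms, L. L. (2009). \emph{Potential Theory}. Springer.
\bibitem[Komaki(2001)]{komaki} Komaki, F. (2001). A shrinkage predictive distribution for multivariate normal observables. \emph{Biometrika} 88, 859--864.
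\bibitem[Li et~al.(2024)]{lmk} Li, X., Matsuda, T. and Komaki, F. (2024). Matrix norm shrinkage estimators and priors. arXiv:2406.06137.
\bibitem[Liang and Barron(2004)]{lb} Liang, F. and Barron, A. (2004). Exact minimax strategies for predictive density estimation, data compression, and model selection. \emph{IEEE Trans. Inform. Theory} 50, 2708--2726.
\bibitem[Matsuda and Komaki(2015)]{mk} Matsuda, T. and Komaki, F. (2015). Singular value shrinkage priors for Bayesian prediction. \emph{Biometrika} 102, 843--854.
\bibitem[Matsuda et~al.(2023)]{mks} Matsuda, T., Komaki, F. and Strawderman, W. E. (2023). Double shrinkage priors for a normal mean matrix. arXiv:2311.13137.
\bibitem[Ro\v{c}kov\'a(2023)]{rockova} Ro\v{c}kov\'a, V. (2023). Adaptive Bayesian predictive inference in high-dimensional regression. arXiv:2309.02369.
\bibitem[Segert and Wycoff(2025)]{sw} Segert, S. and Wycoff, N. (2025). A probabilistic basis for low-rank matrix learning. arXiv:2510.05447.
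\bibitem[Stein(1974)]{stein} Stein, C. (1974). Estimation of the mean of a multivariate normal distribution. In \emph{Proc. Prague Symposium on Asymptotic Statistics}, vol. 2, 345--381.
\bibitem[Tsukuma(2008)]{tsukuma} Tsukuma, H. (2008). Admissibility and minimaxity of Bayes estimators for a normal mean matrix. \emph{J. Multivariate Anal.} 99, 2251--2264.
\bibitem[van der Vaart(1998)]{vdv} van der Vaart, A. W. (1998). \emph{Asymptotic Statistics}. Cambridge University Press.
\bibitem[Yang and Berger(1994)]{yb} Yang, R. and Berger, J. O. (1994). Estimation of a covariance matrix using the reference prior. \emph{Ann. Statist.} 22, 1195--1211.
\end{thebibliography}

\end{document}
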